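\documentclass[peerreview]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\Res}{\mathsf{R}}
\newcommand{\Cls}{\mathfrak{S}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand{\opC}{\mathcal{C}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Extremal Capacity Gain of Entangled and No-Signaling Transmitters in Interference Channels}
\author{Claude}
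\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest factor by which a no-signaling resource, shared in unlimited supply by the transmitters, can multiply the sum capacity of a $K$-user discrete memoryless interference channel. The baseline is any class of quantum states that contains the separable states and is closed under tensor products and local filtering. This includes no entanglement and unlimited entanglement. The supremum of the gain over all channels is the fractional covering number of the sets of users on which the baseline can simulate the resource. It is approached under very strong interference, and by multiple access channels without state. In particular, any distillable state shared by all pairs of transmitters, such as any entangled two-qubit state, gives gains approaching $K$ over classical coding. For two users, every state either helps on no channel or nearly doubles the sum capacity of some channel. Pairwise PR boxes give gains approaching $K$ over unlimited entanglement. Finally, no computable upper bound on the sum capacity with entangled transmitters is always within a fixed factor smaller than $K$, even under very strong interference. The extremal channels depend on the resource and have very large alphabets.
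\end{abstract}

\section{Introduction}

Transmitters that share entanglement can correlate their signals without exchanging messages, and this can raise the capacity of a network that is otherwise classical. To judge the value of such a resource, one wants to know how large the gain can be, how much of it survives noise, and whether it can be calculated from the channel law.

Hawellek, Mohan, Aghaee and Deppe \cite{HMAD} studied the interference channel (IC) in this setting. They gave inner and outer bounds, and an example in which perfect entanglement raises the sum capacity from at most $3.02$ to about $3.17$ bits. Among the problems they left open are tight upper bounds under strong or very strong interference, where the classical capacity is known, and the effect of noisy entanglement on the advantage.

Channels built from nonlocal games go back to Quek and Shor \cite{QS}. Leditzky et al.\ \cite{LALS} developed the construction for the multiple access channel (MAC), and obtained an undecidability result about attaining a given rate with finite-dimensional entanglement. Seshadri et al.\ \cite{SLSS} sharpened the separations, Pereg, Deppe and Boche \cite{PDB} treated general MACs, and Nam et al.\ \cite{Nam} enlarged the class of channels on which pseudo-telepathy helps. The closest work to ours is by Yao and Jafar. They proved that the gain on a $K$-user MAC without state is at most $K$ \cite{YJ1}, and that superquantum no-signaling correlations approach this factor \cite{YJ2}. They left open whether quantum entanglement can give large gains without channel state. On the side of Bell nonlocality, the superactivation results of \cite{Pal,CABV} were recently extended to all distillable states \cite{Dist1,Dist2}. These results give a Bell violation, which may be very small, and do not concern capacity.

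Here we find the extremal gain exactly, for every no-signaling resource and every baseline class of states that contains the separable states and is closed under tensor products and local filtering. The answer depends only on which sets of transmitters can produce some correlation that the baseline cannot approximate. The size of the violation plays no role. So the extremal gain of entanglement is $K$, which answers the question in \cite{YJ2}, and noise on pairwise states does not reduce it as long as they remain distillable. The same construction shows that tight computable upper bounds under very strong interference do not exist.

The main step is a converse against entangled block codes. Game-based channels are usually analyzed as if each transmitter chose its question. In an entangled code the question is itself a measurement outcome, and it may be correlated with the systems of the other transmitters. We show that, after hashing, any measurement splits approximately into a branch in which the question is freely chosen and a branch that carries only a bounded amount of message information (Lemma~\ref{lem:split}). Several ingredients are borrowed. Erasing the output after a lost game follows \cite{YJ2}. Conditioning on earlier wins and simulating conditioned states locally come from parallel repetition \cite{Raz,JPY,CS}. The hashing estimate is a variant of privacy amplification \cite{Renner}. We also use the relative modular operator \cite{Petz}, and Winter's distinction between the randomness of a measurement and the information it extracts from the state \cite{Winter}.

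Section~\ref{sec:def} sets up the model and Section~\ref{sec:known} recalls known results. Section~\ref{sec:main} states our results, and Section~\ref{sec:channel} constructs the channels. Sections~\ref{sec:inner} to \ref{sec:proofs} contain the proofs, except for the splitting lemma, which is proved in the appendix. Section~\ref{sec:concl} discusses the limits of the results.

\section{Definitions}
\label{sec:def}

\subsection{Basic Definitions}

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. Alphabets are finite, Hilbert spaces are finite-dimensional, and rates are in nats. We write $H$ for the von Neumann entropy, $\|\cdot\|_p$ for the Schatten norms, and $x_{-k}$ for $(x_j)_{j\ne k}$.

A \emph{box} is a conditional distribution $P(a_1,\dots,a_K|v_1,\dots,v_K)$ that is no-signaling: the joint law of the outputs of any set of parties depends only on the inputs of that set. For $S\subseteq[K]$, an \emph{$S$-box} is a box in which every party outside $S$ has only one possible input.

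\begin{definition}
A \emph{resource} $\Res$ is a nonempty set of boxes that is closed under independent parallel use and under local processing. In local processing, each party computes its input to the box from its own input and shared randomness. It then computes its output from these and the output of the box.
\end{definition}

For example, a $K$-partite state $\rho$ defines the resource of all boxes obtained by local POVMs on some $\rho^{\otimes t}$, with shared randomness. The parties do not communicate, so they cannot run a distillation protocol.

\begin{definition}
A class $\Cls$ of $K$-partite states is \emph{filter-closed} if it contains all fully separable states, is closed under tensor products, and is closed under
\[
\sigma\mapsto \frac{(F_1\otimes\dots\otimes F_K)\,\sigma\,(F_1\otimes\dots\otimes F_K)^\dagger}{\Tr[(F_1^\dagger F_1\otimes\dots\otimes F_K^\dagger F_K)\sigma]}
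\]
for all linear maps $F_k$ that make the denominator positive. The maps may change the local dimensions. An \emph{$\Cls$-box} is a box obtained by local POVMs on a state in $\Cls$.
\end{definition}

The $\Cls$-boxes form a resource, which we also denote by $\Cls$. For fixed alphabets they form a convex set, since the parties can hold two states and a shared coin. The main examples are the class $\Sep$ of fully separable states, whose boxes are called \emph{local}, and the class $\ET$ of all states. The states with positive partial transpose across every bipartition form another example.

\subsection{Interference Channel with Assisted Transmitters}

A $K$-user IC is a memoryless channel $W(y_1,\dots,y_K|x_1,\dots,x_K)$. A MAC is the special case $Y_1=\dots=Y_K$.

\begin{definition}
An \emph{$\Res$-assisted code} of length $n$ consists of a box in $\Res$ that maps messages $(m_1,\dots,m_K)$ to codewords $(x_1^n,\dots,x_K^n)$, and of decoders $y_k^n\mapsto\hat m_k$. The messages are independent and uniform. A rate vector is achievable if the average probability that some decoder errs can be made to vanish as $n\to\infty$. The closure of the set of achievable vectors is $\opC_\Res(W)$, and the largest sum rate in it is $C_\Res(W)$.
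\end{definition}

By time sharing, $\opC_\Res(W)$ is convex. The region $\opC_\Sep(W)$ is the classical capacity region, because shared randomness can be fixed at its best value. For $K=2$, $\opC_\ET(W)$ is the region studied in \cite{HMAD}.

\section{Known Results}
\label{sec:known}

\subsection{Very Strong Interference}

A two-user IC has very strong interference if
\[
I(X_1;Y_1|X_2)\le I(X_1;Y_2),\qquad I(X_2;Y_2|X_1)\le I(X_2;Y_1)
\]
for all independent inputs. Its classical capacity region is then the closed convex hull of the rates $R_k\le I(X_k;Y_k|X_{-k})$ over independent inputs \cite{CEG,EGK}.

We call a $K$-user IC \emph{revealing} if $Y_k$ determines $X_{-k}$ for every $k$. This is the extreme case of very strong interference, since every receiver sees all interfering inputs without noise. For $K=2$, the conditions above follow from $I(X_1;Y_2)=H(X_1)$ and $I(X_2;Y_1)=H(X_2)$.

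\subsection{Nonlocality}

The following two results are needed only for applications of the main construction.

\begin{lemma}[\cite{Dist1,Dist2}]
\label{lem:dist}
If a bipartite state $\rho$ is distillable by local operations and classical communication, then local measurements on some $\rho^{\otimes t}$ violate a Bell inequality.
\end{lemma}

Every entangled two-qubit state is distillable \cite{HHH}.

\begin{lemma}[\cite{MIP}]
\label{lem:mip}
An algorithm maps each Turing machine to a finite two-player game with a rational question distribution and the following property. The supremum of the winning probability over entangled strategies is $1$ if the machine halts, and at most $1/2$ otherwise.
\end{lemma}

\section{Main Results}
\label{sec:main}

\subsection{The Extremal Gain}

Let $\Res$ be a resource and $\Cls$ a filter-closed class. Call $S\subseteq[K]$ \emph{simulable} if every $S$-box in $\Res$ is a limit of $\Cls$-boxes. Let $\Lset$ be the family of simulable sets. It is closed under taking subsets. It contains every singleton, because a $\{k\}$-box factors as $P(a_{-k})P(a_k|a_{-k},v_k)$ and is therefore local. Its fractional covering number is
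\begin{align}
\chi(\Res,\Cls)
&=\min\Big\{\sum_{S\in\Lset}\lambda_S:\ \lambda\ge0,\ \sum_{S\ni k}\lambda_S\ge1\text{ for all }k\Big\}\label{eq:primal}\\
&=\max\Big\{\sum_{k}w_k:\ w\ge0,\ \sum_{k\in S}w_k\le1\text{ for all }S\in\Lset\Big\},\label{eq:dual}
\end{align}
where the two expressions agree by linear programming duality. Clearly $1\le\chi\le K$. The \emph{extremal gain} of $\Res$ over $\Cls$ is the supremum of $C_\Res(W)/C_\Cls(W)$ over all $K$-user ICs with $C_\Cls(W)>0$.

\begin{theorem}
\label{thm:main}
For every resource $\Res$ and every filter-closed class $\Cls$, the extremal gain of $\Res$ over $\Cls$ equals $\chi=\chi(\Res,\Cls)$. More precisely:
\begin{enumerate}
\item[(a)] Every $K$-user IC satisfies $\opC_\Res(W)\subseteq\chi\cdot\opC_\Cls(W)$.
\item[(b)] For every $\eps>0$ there is a revealing IC with $C_\Cls(W)>0$ and $C_\Res(W)\ge(\chi-\eps)\,C_\Cls(W)$. There is also a MAC with these two properties.
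\end{enumerate}
\end{theorem}

\begin{corollary}[Noisy entanglement]
\label{cor:noisy}
Let $\rho$ be a bipartite state, and let every pair of transmitters share unlimited copies of it.
\begin{enumerate}
\item[(a)] If some $\rho^{\otimes t}$ violates a Bell inequality, the extremal gain over classical coding is $K$. This holds for every distillable state, and so for every entangled two-qubit state.
\item[(b)] If $K=2$ and no $\rho^{\otimes t}$ violates a Bell inequality, the capacity region of every IC equals its classical capacity region.
\end{enumerate}
\end{corollary}

\begin{corollary}[Resources on a graph]
\label{cor:graph}
Let $G$ be a graph on $[K]$.
\begin{enumerate}
\item[(a)] If each edge carries unlimited Bell pairs, the extremal gain over classical coding is the number of vertices in the largest connected component of $G$.
\item[(b)] If each edge carries unlimited PR boxes \cite{PR}, used in parallel, the extremal gain over $\ET$ is the fractional chromatic number of $G$.
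\end{enumerate}
\end{corollary}

Thus Bell pairs on a spanning tree already give the factor $K$. In part (b), the gain over unlimited multipartite entanglement is $K$ for the complete graph and $5/2$ for the five-cycle.

\subsection{Upper Bounds under Very Strong Interference}

Consider channels with rational transition probabilities. A real function $U$ of the channel is \emph{computable from above} if an algorithm, given $W$, lists rational numbers with infimum $U(W)$. This covers computable single-letter expressions and limits of decreasing hierarchies of computable bounds.

\begin{theorem}
\label{thm:comp}
Let $U$ be computable from above, with $U\ge C_\ET$ on all revealing $K$-user ICs with rational transition probabilities. Then, over those of these channels with $C_\ET(W)>0$,
\[
\sup_W\frac{U(W)}{C_\ET(W)}\ge K .
\]
Equality holds for the elementary bound $U_0(W)=\sum_k\max_{x_{-k}}\max_{p(x_k)}I(X_k;Y_k|X_{-k}=x_{-k})$.
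\end{theorem}

In the worst case, then, no computable bound improves on adding up the single-user capacities.

\section{Channel Construction}
\label{sec:channel}

\subsection{Tests}

A \emph{test} consists of a question set $[m]$, answer sets $\Aset_1,\dots,\Aset_K$, and a winning set $\Gset\subseteq\prod_k([m]\times\Aset_k)$. Its \emph{size} is $z=\sum_k m|\Aset_k|$.

The test is \emph{$\eta$-complete} for $\Res$ if some box in $\Res$ wins with probability at least $1-\eta$ on every tuple of questions. In an \emph{$S$-strategy}, the parties in $S$ receive independent uniform questions and answer them. Each party outside $S$ receives nothing and outputs both its question and its answer. The test is \emph{$\gamma$-sound on $S$} if every $S$-strategy given by an $\Cls$-box loses with probability at least $\gamma$.

For example, let every pair of parties play the magic square game. This test is $0$-complete for Bell pairs, and $\frac19$-sound against $\Sep$ on every set of at least two parties \cite{BBT}. In general we have the following.

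\begin{lemma}
\label{lem:test}
There is $\gamma>0$, depending only on $\Res$ and $\Cls$, such that for every $\eta>0$ some test is $\eta$-complete for $\Res$ and $\gamma$-sound on every non-simulable set.
\end{lemma}

\begin{proof}
For each non-simulable $S$, choose an $S$-box $P_S\in\Res$ outside the closure of the $\Cls$-boxes with the same alphabets. This closure is convex. After rescaling a separating functional, we obtain a score $\beta_S(u,a)\in[0,1]$ whose mean under uniform inputs $u$ is larger for $P_S$ than for every $\Cls$-box by at least $2\gamma$. There are finitely many $S$, so one $\gamma>0$ serves for all. Let $b_S(u)$ be the mean score of $P_S$ on input $u$.

Let $m$ be a common multiple of all input alphabet sizes. Reduction modulo these sizes maps a question tuple $v$ to an input $u$ of $P_S$, and maps uniform $v$ to uniform $u$. For each non-simulable $S$, the parties must supply $T$ output tuples $a^1,\dots,a^T$. They win if, for every such $S$,
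\begin{equation}
\frac1T\sum_{t=1}^T\beta_S(u,a^t)\ge b_S(u)-\gamma .
\label{eq:score}
\end{equation}
With $T$ independent copies of each $P_S$, Hoeffding's inequality bounds the losing probability by $2^Ke^{-2\gamma^2T}$. This is at most $\eta$ for large $T$.

Now let an $S$-strategy given by an $\Cls$-box lose with probability $\delta$. The mean of the left side of \eqref{eq:score} is at least $\E b_S(u)-\gamma-\delta$. This mean is also the score of an $\Cls$-box: each party in $S$ lifts $u_k$ to a random preimage $v_k$, and all parties output their part of $a^t$ for a shared uniform $t$. So it is at most $\E b_S(u)-2\gamma$, and $\delta\ge\gamma$.
\end{proof}

\subsection{Channel Model and Capacity Results}

Fix a test and positive integers $J,N_1,\dots,N_K$. Put $\ell_k=\ln N_k$ and $\ell=\sum_k\ell_k$. A \emph{seed} is a tuple $s=(f_1,\dots,f_K)$ of functions $f_k:[N_k]\to[m]$.

The input of transmitter $k$ is $x_k=(q_k,\alpha_k)$. Here $q_k\in[N_k]$ is a \emph{word}, and $\alpha_k$ is a table with an answer $\alpha_k(s)\in\Aset_k$ for every seed. The \emph{record} of transmitter $k$ under $s$ is the pair
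\[
\big(f_k(q_k),\alpha_k(s)\big).
\]
The seed \emph{passes} if the tuple of the $K$ records lies in $\Gset$. At each use, the channel draws $J$ independent uniform seeds, unknown to the transmitters, and sets
\begin{equation}
\tY_k=\begin{cases}q_k&\text{if all $J$ seeds pass,}\\ \perp&\text{otherwise,}\end{cases}
\qquad Y_k=(\tY_k,X_{-k}).
\label{eq:channel}
\end{equation}
This defines a revealing IC $W$ with rational transition probabilities. Let $W'$ be the MAC with output $(\tY_1,\dots,\tY_K)$. The size of a record does not depend on the word lengths, and the converse relies on this.

\begin{proposition}[Inner bound]
\label{prop:inner}
If the test is $\eta$-complete for $\Res$, then $C_\Res(W)$ and $C_\Res(W')$ are at least $(1-J\eta)\ell$.
\end{proposition}

\begin{proposition}[Outer bound]
\label{prop:outer}
Let $\Cls$ be filter-closed, and let $\Lset$ be a nonempty family of subsets of $[K]$ such that the test is $\gamma$-sound on every $S\notin\Lset$. Put $\ell^*=\max_{S\in\Lset}\sum_{k\in S}\ell_k$. Then, for every $\Delta\ge1$,
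\begin{equation}
C_\Cls(W')\le C_\Cls(W)\le \ell^*+\frac{\ell}{\gamma}\Big(\frac1J+\frac{4z}{\Delta}\Big)+3K(\Delta^2+Jz).
\label{eq:outer}
\end{equation}
\end{proposition}

The bound does not depend on the dimension of the shared state.

\section{Proof of Proposition~\ref{prop:inner} (Inner Bound)}
\label{sec:inner}

Let $P\in\Res$ be the box given by completeness. For each channel use and each possible seed $s$, the transmitters use an independent copy of $P$. Transmitter $k$ enters $f_k(q_k)$ and stores the output as $\alpha_k(s)$.

This induces a classical memoryless IC from the words to the outputs $\tY_k$. By the union bound, its erasure probability is at most $J\eta$ for every tuple of words. For independent uniform words,
\[
I(q_k;\tY_k)=\ell_k-H(q_k|\tY_k)\ge(1-J\eta)\ell_k .
\]
Independent random codes achieve these rates simultaneously when interference is treated as noise \cite{EGK}. The resulting encoder is a local processing of copies of $P$, so it belongs to $\Res$. Decoder $k$ uses only $\tY_k^n$, so the code works on both $W$ and $W'$. \qed

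\section{Proof of Proposition~\ref{prop:outer} (Outer Bound)}
\label{sec:outer}

\subsection{Splitting a Measurement}

For a state $\rho$ on $A$, write $\|X\|_\rho=\|\rho^{1/2}X\rho^{1/2}\|_1$. If $\Psi$ is a purification of $\rho$ on $AB$, the Schmidt decomposition gives
\begin{equation}
\|X\|_\rho=\big\|\Tr_A[(X\otimes\id)\Psi]\big\|_1 .
\label{eq:norm}
\end{equation}

\begin{lemma}[Splitting]
\label{lem:split}
Let $\Psi$ be a pure state on $AB$ with marginal $\rho$ on $A$. Let $\{Q_q\}_{q\in[N]}$ be a projective measurement on $A$ with outcome $q$. Fix $m$, a finite set $\Aset$, and $\Delta\ge1$. There are an operator $0\le F\le\id$ on $A$ and numbers $e(f)$, indexed by the functions $f:[N]\to[m]$, with the following properties.
\begin{enumerate}
\item[(i)] $H(q|B)\le\Tr[\rho F]\ln N+3\Delta^2$.
\item[(ii)] For uniformly random $f$, $\E\,e(f)\le4m|\Aset|/\Delta$.
\item[(iii)] Given $f$, put $P_v=\sum_{q:f(q)=v}Q_q$. Let $\{\Pi_a\}_{a\in\Aset}$ be any projective measurement that commutes with all $Q_q$. Then there are POVMs $\{D_{a|v}\}_a$ for $v\in[m]$, and a POVM $\{G_{v,a}\}_{v,a}$, such that the POVM
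\begin{equation}
\Xi_{v,a}=\tfrac1mF^{1/2}D_{a|v}F^{1/2}+(\id-F)^{1/2}G_{v,a}(\id-F)^{1/2}
\label{eq:xi}
\end{equation}
satisfies $\sum_{v,a}\|P_v\Pi_a-\Xi_{v,a}\|_\rho\le e(f)$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. The measurement \eqref{eq:xi} begins with a filter that depends on neither $f$ nor $\Pi$. If the filter succeeds, the question $v$ is an external uniform input.

\subsection{One Channel Use}

Let $\Psi$ be a pure state on $A_1\cdots A_KE$ whose marginal on $A_1\cdots A_K$ is in $\Cls$. Suppose that each $X_k=(q_k,\alpha_k)$ is the outcome of a projective measurement on $A_k$. Let $B_k$ consist of all systems except $A_k$, including $E$, and put
\[
h_k(\Psi)=H(q_k|B_k)\ge0,
\]
where only $A_k$ is measured. Let $\delta(\Psi)$ be the probability that one fresh uniform seed fails.

\begin{lemma}
\label{lem:oneshot}
Under the assumptions of Proposition~\ref{prop:outer},
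\[
\sum_kh_k(\Psi)\le\ell^*+\frac{\ell}{\gamma}\Big(\delta(\Psi)+\frac{4z}{\Delta}\Big)+3K\Delta^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} to the measurement of $q_k$, and let $F_k$ be the resulting operator. For each seed $s$, take for $\Pi$ the measurement of $\alpha_k(s)$. Then $\{P_v\Pi_a\}$ measures the record of party $k$.

Replace these measurements by the POVMs \eqref{eq:xi}, one party at a time. By \eqref{eq:norm}, the replacement at party $k$ changes the joint law of the records by at most $e_k(f_k)$ in $\ell_1$ distance, whichever POVMs the others use. By (ii), the losing probability after all replacements, averaged over the seed, is at most $\delta(\Psi)+4z/\Delta$.

The new measurements can be performed in two stages. First, party $k$ applies the instrument with Kraus operators $F_k^{1/2}$ and $(\id-F_k)^{1/2}$. Let $S$ be the set of parties that obtain the first outcome. The law of $S$ does not depend on the seed, and the state of $A_1\cdots A_K$ given $S$ is in $\Cls$ because $\Cls$ is filter-closed. Second, the parties in $S$ answer independent uniform questions using $D$, and the others produce their records using $G$. Given $S$ and the seed, this is an $S$-strategy. Soundness gives
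\[
\gamma\Pr(S\notin\Lset)\le\delta(\Psi)+4z/\Delta .
\]
By (i),
\[
\sum_kh_k(\Psi)\le\E\sum_{k\in S}\ell_k+3K\Delta^2\le\ell^*+\ell\Pr(S\notin\Lset)+3K\Delta^2 .\qedhere
\]
\end{proof}

\subsection{Block Codes}

The output of $W'$ is a function of each $Y_k$, so $C_\Cls(W')\le C_\Cls(W)$. Consider a sequence of codes for $W$ with vanishing error. Let the code of length $n$ use the state $\sigma\in\Cls$, message sets $\mathcal M_k$, and POVMs $\{L^{(m_k)}_{x_k^n}\}$.

Purify $\sigma$ with a system $E$, and apply at transmitter $k$ the isometry
\[
|\phi\rangle\mapsto|\mathcal M_k|^{-1/2}\sum_{m_k,x_k^n}|m_k,x_k^n\rangle\otimes\big(L^{(m_k)}_{x_k^n}\big)^{1/2}|\phi\rangle .
\]
We obtain a pure state on $A_1\cdots A_KE$ whose marginal on $A_1\cdots A_K$ is in $\Cls$. The pair $(M_k,X_k^n)$ is now the outcome of a projective measurement on $A_k$, and $M_k$ is independent of $B_k$.

Let $\mathbf s$ denote all $nJ$ seeds. Let $Z_k$ be the list of the $nJ$ records of transmitter $k$, and let $Z=(Z_1,\dots,Z_K)$. Given $\mathbf s$, first let every transmitter measure only $Z_k$, by the corresponding coarse-grained projectors. Write $\Psi_Z$ for the resulting normalized pure state. Completing the measurements afterwards reproduces the law of the code.

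Fix $k$, and complete the measurement on $A_k$ only. Then $X_{-k}^n$ can still be obtained from $B_k$. Fano's inequality and data processing give
\[
nR_k-o(n)\le I(M_k;\tY_k^nZB_k|\mathbf s).
\]
The pair $(Z_{-k},B_k)$ results from an operation on the original $B_k$, so $I(M_k;Z_{-k}B_k|\mathbf s)=0$. Conditional entropies of classical variables are nonnegative. With strong subadditivity, this gives
\begin{equation}
nR_k-o(n)\le H(Z_k\tY_k^n|Z_{-k}B_k\mathbf s)
\le nJ\ln(m|\Aset_k|)+\sum_{i=1}^nH(\tY_{k,i}|ZB_k\mathbf s).
\label{eq:fano}
\end{equation}

Fix a time $i$. From now on, $h_k$ and $\delta$ refer to the inputs at this time. Let $\pi_j$ be the indicator that the first $j$ seeds at time $i$ pass, with $\pi_0=1$. Since $\pi_J$ is a function of $Z$,
\begin{equation}
H(\tY_{k,i}|ZB_k\mathbf s)=\E[\pi_J\,h_k(\Psi_Z)].
\label{eq:erase}
\end{equation}

For $j\in[J]$, let $\Psi^{(j)}$ be the conditional pure state after all records have been measured except those for seeds $j,\dots,J$ at time $i$. It arises from local projectors, so its marginal on $A_1\cdots A_K$ is in $\Cls$. The seeds $j,\dots,J$ at time $i$ are independent of $(\Psi^{(j)},\pi_{j-1})$.

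Condition on $\mathbf s$ and on the records measured so far, and let $Z'$ be the remaining records. The conditional mean of $h_k(\Psi_Z)$ is
\begin{equation}
H(q_{k,i}|Z'B_k)\le H(q_{k,i}|Z'_{-k}B_k)\le h_k(\Psi^{(j)})+2Jz .
\label{eq:undo}
\end{equation}
For the second inequality, note that measuring $Z'_{-k}$ amounts to an isometry on $B_k$ followed by discarding a copy of the outcome. This copy has dimension at most $e^{Jz}$. Discarding it raises the conditional entropy by a conditional mutual information, which is at most $2Jz$.

Now combine \eqref{eq:erase}, the inequality $\pi_J\le\pi_{j-1}$, \eqref{eq:undo} and Lemma~\ref{lem:oneshot}. For every $j\in[J]$,
\[
\sum_kH(\tY_{k,i}|ZB_k\mathbf s)\le\ell^*+\frac{\ell}{\gamma}\Big(\E[\pi_{j-1}\delta(\Psi^{(j)})]+\frac{4z}{\Delta}\Big)+3K\Delta^2+2KJz .
\]
The quantity $\E[\pi_{j-1}\delta(\Psi^{(j)})]$ is the probability that seed $j$ is the first to fail at time $i$. These $J$ probabilities sum to at most one, so one of them is at most $1/J$. Choose that $j$ for each $i$, and sum \eqref{eq:fano} over $k$ using $\sum_k\ln(m|\Aset_k|)\le z$. Dividing by $n$ gives \eqref{eq:outer}. \qed

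\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Let $R$ be achievable with $\Res$, and let $S$ be simulable. In each code, fix the messages outside $S$ at values for which the conditional error is at most the average error. The encoder becomes an $S$-box in $\Res$. Replacing it by a close enough $\Cls$-box changes the error by an arbitrarily small amount. Hence
\begin{equation}
R^S:=\big(R_k1_{\{k\in S\}}\big)_{k\in[K]}\in\opC_\Cls(W).
\label{eq:face}
\end{equation}
Let $\lambda$ be optimal in \eqref{eq:primal}. By convexity, $\sum_S(\lambda_S/\chi)R^S\in\opC_\Cls(W)$. This vector is at least $R/\chi$ in every coordinate, which proves (a).

(b) Let $\gamma$ be given by Lemma~\ref{lem:test}, and fix $0<\theta<1$. Choose the parameters in the following order:
\begin{itemize}
\item an integer $J\ge1/(\gamma\theta)$;
\item a test from Lemma~\ref{lem:test} with $\eta=\theta/J$, which fixes $z$;
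\item a number $\Delta\ge\max\{1,4z/(\gamma\theta)\}$.
\end{itemize}
Let $w$ be optimal in \eqref{eq:dual}, and put $N_k=\lceil e^{w_kr}\rceil$ for $r>0$. Then $\ell^*\le r+K$ and $\chi r\le\ell\le K(r+1)$. Propositions~\ref{prop:inner} and \ref{prop:outer} give
\[
C_\Res(W)\ge(1-\theta)\chi r,\qquad C_\Cls(W)\le(1+2K\theta)r+O(1)
\]
as $r\to\infty$, and the same bounds hold for $W'$. By (a), $C_\Cls$ is positive on both channels. Taking $\theta$ small and then $r$ large proves (b). \qed

\subsection{Proofs of Corollaries~\ref{cor:noisy} and \ref{cor:graph}}

For fixed alphabets, the local boxes form a closed polytope. If some $\rho^{\otimes t}$ violates a Bell inequality, no pair of transmitters is simulable by $\Sep$, so $\chi=K$. Lemma~\ref{lem:dist} gives the statement on distillable states. If $K=2$ and no tensor power violates a Bell inequality, then $\{1,2\}$ is simulable and $\chi=1$. Theorem~\ref{thm:main} now gives Corollary~\ref{cor:noisy}.

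For Corollary~\ref{cor:graph}(a), let $j$ and $k$ be joined by a path. Let its interior vertices perform Bell measurements, which need no inputs. For a suitable tuple of their outcomes, $j$ and $k$ share a fixed Bell state and violate the CHSH inequality. Conditioning a local box on outputs of parties without inputs leaves it local, so $\{j,k\}$ is not simulable. Conversely, suppose $S$ meets each component at most once. Given the shared randomness, an $S$-box is a product over components of boxes in which at most one party has an input, so it is local. Let $c$ be the largest component size. Weight one on a largest component gives $\chi\ge c$. Choosing a uniform vertex in every component covers each vertex with probability at least $1/c$, so $\chi\le c$.

For Corollary~\ref{cor:graph}(b), Tsirelson's bound \cite{Tsi} shows that no edge is simulable by $\ET$. If $S$ is an independent set, then, given the shared randomness, every PR box has a constant input at one end at least. So every $S$-box is local. Hence $\Lset$ is the family of independent sets, and \eqref{eq:primal} is the fractional chromatic number. \qed

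\subsection{Proof of Theorem~\ref{thm:comp}}

Suppose that $U\le c\,C_\ET$ whenever $C_\ET>0$, for a rational $c$ with $1\le c<K$. Given a Turing machine, form the game of Lemma~\ref{lem:mip}, with question distribution $\mu$. Embed its questions in a set $[m]$ that has at least one unused element.

Define a test in which each pair $j<k$ supplies answers to this game on the questions $(v_j,v_k)$. The test is won if every pair with $\mu(v_j,v_k)>0$ wins its game. If the machine halts, the test is $\eta$-complete for $\ET$ for every $\eta>0$. If it does not halt, every entangled strategy for a pair loses with probability at least $1/2$ on some question pair in the support of $\mu$. The test is then $\gamma$-sound against $\ET$ on all sets of size at least two, with $\gamma=1/(2m^2)$.

Take $N_1=\dots=N_K=N$. Compute integers $J$ and $\Delta$, and then $N\ge2$, such that
\[
\ln N+\frac{K\ln N}{\gamma}\Big(\frac1J+\frac{4z}{\Delta}\Big)+3K(\Delta^2+Jz)<\frac Kc\ln N .
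\]
The channel \eqref{eq:channel} is then computable from the machine. Because of the unused question, its erasure probability is less than one for all inputs, so $C_\ET(W)>0$.

If the machine halts, Proposition~\ref{prop:inner} gives $U(W)\ge C_\ET(W)\ge K\ln N$. Otherwise, Proposition~\ref{prop:outer} gives $U(W)\le c\,C_\ET(W)<K\ln N$. Since $U$ is computable from above, the latter inequality can be confirmed in finite time whenever it holds. The non-halting machines would then be recursively enumerable, which is false.

Finally, let $C_k$ be the $k$th summand of $U_0$. It is a maximum of finitely many point-to-point capacities, so it is computable. Classical codes satisfy $R_k\le C_k$, as one sees by giving $X_{-k}^n$ to receiver $k$. By \eqref{eq:face} with $S=\{k\}$ and $\Cls=\Sep$, entangled codes satisfy the same bound. Each $C_k$ is achievable when the other inputs are held fixed. Hence $C_\ET\le U_0\le K\,C_\ET$. \qed

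\section{Conclusion and Discussion}
\label{sec:concl}

We have determined the extremal gain of any no-signaling transmitter resource over any filter-closed class of states. For the questions raised in \cite{HMAD}, this has two consequences. Noise does not lower the extremal gain of pairwise entanglement as long as the state remains distillable. Very strong interference limits neither the gain nor the difficulty of bounding the capacity.

These statements concern suprema over channels. The channel is chosen after the resource, its input alphabets are very large, and the code consumes many copies of the resource per channel use. We make no claim about the size of the gain on a prescribed channel, such as a Gaussian one.

Two questions remain. First, the converse conditions on local measurement outcomes, so it needs a filter-closed baseline and does not compare two noisy states with each other. Second, Corollary~\ref{cor:noisy} shows that every entangled state helps on some two-user IC if and only if every entangled state has a nonlocal tensor power. We do not settle this for bound entangled states.

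\appendix[Proof of Lemma~\ref{lem:split}]

Put $\brho=\sum_qQ_q\rho Q_q$. This state commutes with every $Q_q$, and the pinching inequality gives $\rho\le N\brho$. In particular, the support of $\rho$ lies in that of $\brho$. Define $\ln\rho$ and $\ln\brho$ to be zero on the respective kernels. Since $\Psi$ and each $(Q_q\otimes\id)|\Psi\rangle$ are pure,
\begin{equation}
H(q|B)=H(\brho)-H(\rho)=\Tr[\rho(\ln\rho-\ln\brho)].
\label{eq:coh}
\end{equation}

\emph{Step 1: the filter.}
On the Hilbert--Schmidt space of operators on $A$, consider the self-adjoint map
\[
\Lambda(X)=X\ln\rho-(\ln\brho)X .
\]
It satisfies $e^{\zeta\Lambda}\rho^{1/2}=\brho^{-\zeta}\rho^{1/2+\zeta}$ for complex $\zeta$. For real $t$, the unitary $V_t=e^{-it\ln\brho}e^{it\ln\rho}$ therefore satisfies $V_t\rho^{1/2}=e^{it\Lambda}\rho^{1/2}$. Let
\[
g(x)=(2\pi\Delta^2)^{-1/4}e^{-x^2/(4\Delta^2)},\qquad
\hat g(t)=(2\Delta^2/\pi)^{1/4}e^{-\Delta^2t^2}.
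\]
Then $g(x)=(2\pi)^{-1/2}\int\hat g(t)e^{itx}dt$, and $g^2$ and $\hat g^2$ are centered Gaussian densities with variances $\Delta^2$ and $1/(4\Delta^2)$. For real $u$, define the operator
\[
\Gamma_u=(2\pi)^{-1/2}\int\hat g(t)e^{-itu}V_t\,dt
\]
on $A$. We have $\Gamma_u\rho^{1/2}=g(\Lambda-u)\rho^{1/2}$. Plancherel's theorem gives, for every operator $O$,
\begin{equation}
\int\Gamma_u^\dagger O\Gamma_u\,du=\int\hat g(t)^2\,V_t^\dagger OV_t\,dt .
\label{eq:planch}
\end{equation}
Let $\Phi_>(O)$ and $\Phi_\le(O)$ be the parts of the left integral over $u>\Delta^2$ and $u\le\Delta^2$. Both maps are positive. Set $F=\Phi_>(\id)$. By \eqref{eq:planch}, $\Phi_\le(\id)=\id-F$, so $0\le F\le\id$.

\emph{Step 2: the entropy bound.}
Let $\xi$ be a random variable with the spectral distribution of $\Lambda$ in the unit vector $\rho^{1/2}$. By \eqref{eq:coh}, $\E\xi=H(q|B)$. The pinching inequality gives $\rho^{1/2}\brho^{-1}\rho^{1/2}\le N\id$, so
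\[
\E e^\xi=\Tr[\rho^2\brho^{-1}]\le N,\qquad\text{and hence}\qquad\E(\xi-\ln N)_+\le1 .
\]
The function $u\mapsto\Tr[\rho\Gamma_u^\dagger\Gamma_u]=\E\,g(\xi-u)^2$ is the density of a variable $\xi'$, equal to $\xi$ plus independent centered Gaussian noise of variance $\Delta^2$. Thus $\Pr(\xi'>\Delta^2)=\Tr[\rho F]$, and
\[
H(q|B)=\E\xi'\le\Delta^2+\Pr(\xi'>\Delta^2)\ln N+\E(\xi'-\ln N)_+
\le\Tr[\rho F]\ln N+\Delta^2+1+\Delta .
\]
This proves (i).

\emph{Step 3: the disturbance is small.}
For a state $\kappa$ and an operator $X$ with $\|X\|_\infty\le1$, the function $\zeta\mapsto\kappa^{1/2-\zeta}X\kappa^{1/2+\zeta}$ is entire, with powers taken on the support. By H\"older's inequality, its trace norm is at most one when $|\mathrm{Re}\,\zeta|\le1/2$. Cauchy's estimate bounds its derivative on the imaginary axis by $2$. Hence
\begin{equation}
\big\|\kappa^{1/2-it}X\kappa^{1/2+it}-\kappa^{1/2}X\kappa^{1/2}\big\|_1\le2|t| .
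\label{eq:strip}
\end{equation}
Next, let $X$ be any operator that commutes with all $Q_q$. Then $\rho^{1/2}X\rho^{1/2}=\sum_q(Q_q\rho^{1/2})^\dagger X(Q_q\rho^{1/2})$. The polar decomposition of $Q_q\rho^{1/2}$ gives
\begin{equation}
\|X\|_\rho\le\sum_q\big\|(Q_q\rho Q_q)^{1/2}X(Q_q\rho Q_q)^{1/2}\big\|_1=\|X\|_{\brho}.
\label{eq:block}
\end{equation}

Now let $O$ commute with all $Q_q$, with $\|O\|_\infty\le1$. The operator $O_t=e^{it\ln\brho}Oe^{-it\ln\brho}$ has the same two properties. By \eqref{eq:strip} with $\kappa=\rho$, we have $\|V_t^\dagger OV_t-O_t\|_\rho\le2|t|$. By \eqref{eq:block} and \eqref{eq:strip} with $\kappa=\brho$, we have $\|O_t-O\|_\rho\le2|t|$. Since $\int\hat g(t)^2|t|\,dt\le1/(2\Delta)$, \eqref{eq:planch} yields
\begin{equation}
\|\Phi_>(O)+\Phi_\le(O)-O\|_\rho\le2/\Delta .
\label{eq:disturb}
\end{equation}

\emph{Step 4: hashing.}
Fix $v$, and let $f$ be uniformly random. Write $O=P_v-\id/m=\sum_q\eps_qQ_q$. The real variables $\eps_q$ are independent and centered, with variance at most one.

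Completing the square gives $g(x)=e^{x/4}e^{\Delta^2/16}g(x+\Delta^2/2)$. So $g(x)=e^{x/4}\int e^{itx}\nu(dt)$ for a complex measure $\nu$ of total variation $e^{\Delta^2/16}g(0)$, and
\[
\Gamma_u\rho^{1/2}=e^{-u/4}\int e^{-itu}\,\brho^{-1/4-it}\rho^{3/4+it}\,\nu(dt).
\]
Since $O$ commutes with $\brho$, the operator $\rho^{1/2}\Gamma_u^\dagger O\Gamma_u\rho^{1/2}$ is $e^{-u/2}$ times a double integral, with respect to $\bar\nu\otimes\nu$, of phases multiplied by
\[
\rho^{3/4-it'}\,\Theta\,O\,\rho^{3/4+it},\qquad\Theta=\brho^{-1/2+i(t'-t)} .
\]
As $\|\rho^{1/4}\|_4=1$, H\"older's inequality bounds the trace norm of this operator by $\|\rho^{1/2}\Theta O\rho^{1/2}\|_2$. The cross terms vanish in expectation, so
\[
\E\|\rho^{1/2}\Theta O\rho^{1/2}\|_2^2\le\sum_q\Tr[\rho\,\Theta Q_q\rho Q_q\Theta^\dagger]=\Tr[\rho\,\Theta\brho\,\Theta^\dagger]=1 .
\]
Therefore $\E\|\Gamma_u^\dagger O\Gamma_u\|_\rho\le g(0)^2e^{\Delta^2/8-u/2}$. Integrating over $u>\Delta^2$ and using $2g(0)^2\le1$, we obtain
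\begin{equation}
\E\|\Phi_>(P_v)-F/m\|_\rho\le e^{-3\Delta^2/8}\le\Delta^{-2}.
\label{eq:hash}
\end{equation}
The last step uses $e^x\ge ex$ and $3e/8>1$.

\emph{Step 5: rounding.}
Positive operators $\tau_a$ with sum $\tau$ can always be written as $\tau^{1/2}C_a\tau^{1/2}$ for a POVM $\{C_a\}$. The operators $\Phi_\le(P_v\Pi_a)$ sum to $\id-F$, so we can choose the POVM $G$ with
\[
(\id-F)^{1/2}G_{v,a}(\id-F)^{1/2}=\Phi_\le(P_v\Pi_a).
\]
For fixed $v$, put
\[
\tau_a=\rho^{1/2}\Phi_>(P_v\Pi_a)\rho^{1/2},\qquad\tau=\sum_a\tau_a,\qquad\omega=\rho^{1/2}F\rho^{1/2}/m,
\]
and choose $\{C_a\}$ as above. Take a polar decomposition $F^{1/2}\rho^{1/2}=\sqrt m\,U\omega^{1/2}$ with $U$ unitary, and set $D_{a|v}=UC_aU^\dagger$. Then
\[
\tfrac1m\rho^{1/2}F^{1/2}D_{a|v}F^{1/2}\rho^{1/2}=\omega^{1/2}C_a\omega^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\sum_a\|XC_aY\|_1\le\|X\|_2\|Y\|_2$ for all $X$ and $Y$. Both $\tau$ and $\omega$ have trace at most one, so
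\[
\sum_a\big\|\tau^{1/2}C_a\tau^{1/2}-\omega^{1/2}C_a\omega^{1/2}\big\|_1\le2\|\tau^{1/2}-\omega^{1/2}\|_2\le2\|\tau-\omega\|_1^{1/2},
\]
where the last step is the Powers--St{\o}rmer inequality \cite{PS}. Together with \eqref{eq:disturb} for each $O=P_v\Pi_a$, this proves (iii) with
\[
e(f)=\frac{2m|\Aset|}{\Delta}+2\sum_v\|\Phi_>(P_v)-F/m\|_\rho^{1/2},
\]
which does not depend on $\Pi$. By \eqref{eq:hash} and Jensen's inequality, $\E\,e(f)\le2m|\Aset|/\Delta+2m/\Delta$. This proves (ii). \qed

\end{document}
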